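# The Price of Forgetting: lower bounds for all undominated approximations of strong persistence in answer set programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** When atoms cannot be forgotten from an answer set program under strong persistence, one has to settle for an approximation. We show that, in the worst case, every undominated approximation is harder to reason with than the original program, unless the polynomial hierarchy collapses. We construct disjunctive programs such that, for any results whose sets of errors are minimal, deciding consistency after adding rules is $\Pi^P_2$-hard under non-uniform threshold reductions. Barring a collapse, no polynomial-size programs simulate these results, even with auxiliary atoms. The bound also covers every strongly invariant operator that is exact on unambiguous instances. For operators that also satisfy a locality condition, we obtain $\Sigma^P_3$-hardness under non-uniform many-one reductions. This is tight: among the three classes of Gonçalves, Knorr, Leite and Woltran, the problem is $\Sigma^P_3$-complete for $\mathsf F_{\mathsf R}$ and $\mathsf F_{\mathsf M}$, and $\Sigma^P_4$-complete for $\mathsf F_{\mathsf{SP}}$. Without disjunction, the order is reversed.

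## 1 Introduction

Gonçalves, Knorr, Leite and Woltran (2017) asked what should be done when atoms have to be removed from an answer set program although no ideal result exists. They proposed three approximations, and many others are possible. In this paper, we prove that good approximations carry a worst-case computational cost, however they are designed.

Forgetting in Answer Set Programming (ASP) has a large literature, surveyed by Gonçalves et al. (2023). Its standard of correctness is *strong persistence* **(SP)** (Knorr and Alferes 2014): the result must have the answer sets of the original program, up to the forgotten atoms, whatever rules over other atoms are added later. This is not always attainable (Gonçalves et al. 2016). The classes $\mathsf F_{\mathsf{SP}}$, $\mathsf F_{\mathsf R}$ and $\mathsf F_{\mathsf M}$ of Gonçalves et al. (2017) each give up one part of it. Later work restricted the added rules (Gonçalves et al. 2019; Saribatur and Woltran 2024), extended the language (Aguado et al. 2019), or computed results syntactically (Berthold et al. 2019).

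We study the cost of *using* a result: given a program $P$, atoms $V$ and further rules $R$, does the result of forgetting $V$ from $P$ have an answer set together with $R$? The cost is measured in the size of $P$ and $R$. Written out, a result can be exponentially large even for Horn programs (cf. Liberatore 2020). Under **(SP)**, this is only a matter of representation, since $P$ with $V$ hidden behaves like the result and the question stays in $\Sigma^P_2$. Can a good approximation always be chosen to have such a compact representation?

Our *first* result (Theorem 1) says no, unless the polynomial hierarchy collapses. It applies to all results that we call *adequate*. They include every result whose set of errors is minimal, and the results of the three classes above. They need not be computable. For each polynomial $q$, we exhibit disjunctive programs all of whose adequate results are $\Pi^P_2$-hard to query, under non-uniform threshold reductions, even if they retain $q(n)$ auxiliary atoms.

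Our *second* result (Theorem 2) concerns adequate operators that are *local*, that is, that treat each candidate answer set using only the semantic information about that candidate. For each of them the problem is $\Sigma^P_3$-hard under non-uniform many-one reductions. Both theorems have versions one level lower for normal programs, provided that the results never introduce answer sets.

Our *third* result (Theorem 3) gives the following completeness results, under ordinary reductions.

| | disjunction-free $P,R$ | arbitrary $P,R$ |
|---|---|---|
| original program (known) | NP | $\Sigma^P_2$ |
| $\mathsf F_{\mathsf R}$ and $\mathsf F_{\mathsf M}$ | $\Sigma^P_2$ | $\Sigma^P_3$ |
| $\mathsf F_{\mathsf{SP}}$ | NP | $\Sigma^P_4$ |

Gonçalves et al. (2017) considered the problem of recognizing a result, and concluded that complexity gives no reason to prefer one class. For reasoning, it does.

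The closest earlier work is by Eiter and Wang (2008), who showed that credulous reasoning is $\Sigma^P_3$-complete for their particular operator. The size bounds of Lang et al. (2003) for classical forgetting concern representations without auxiliary atoms. Our proofs use saturation (Eiter and Gottlob 1995) and the idea that selecting among solutions has non-uniform consequences (Ko 1983; Hemaspaandra et al. 1996; Naik et al. 1998). The use of the minimax theorem follows work on instance compression (Drucker 2015). The difficulty here is that an approximation need not select anything. We show that it either discards many solutions, which can be exploited, or honours so many at once that it evaluates an additional quantifier.

Section 2 fixes notation, Section 3 introduces adequacy, and Section 4 gives the encoding. Sections 5 and 6 prove the theorems.

## 2 Forgetting in ASP

**Logic programs.** Atoms come from an infinite supply, and interpretations are finite. A *program* is a finite set of rules
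$$a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_l,\ \mathit{not}\,c_1,\dots,\mathit{not}\,c_m,\ \mathit{not}\,\mathit{not}\,d_1,\dots,\mathit{not}\,\mathit{not}\,d_n .$$
It is *disjunctive* if $n=0$ in every rule, *disjunction-free* if $k\le1$ in every rule, and *normal* if both hold. Its set of atoms is $\mathcal A(P)$. The reduct $P^Y$ keeps the head and positive body of each rule whose negated literals hold in $Y$. We group HT-models by their second component:
$$P[Y]=\{X\subseteq Y\mid Y\models P,\ X\models P^Y\}.$$
This family is empty or contains $Y$, and $(P\cup R)[Y]=P[Y]\cap R[Y]$. The set $Y$ is an *answer set* if $P[Y]=\{Y\}$, and $P$ is *consistent* if it has one. Strong equivalence, $P\equiv Q$, amounts to $P[Y]=Q[Y]$ for all $Y$ (Lifschitz et al. 2001). Consistency is $\Sigma^P_2$-complete (Eiter and Gottlob 1995), and NP-complete without disjunction (Marek and Truszczyński 1991).

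Over a finite set $\Sigma$, we may prescribe the families $P[Y]$ freely, as long as each is empty or contains $Y$ (cf. Cabalar and Ferraris 2007). Indeed, $\bot\leftarrow Y,\mathit{not}\,(\Sigma\setminus Y)$ empties the family at $Y$. For $X\subset Y$, the rule $\bigvee(Y\setminus X)\leftarrow X,\mathit{not}\,(\Sigma\setminus Y),\mathit{not}\,\mathit{not}\,Y$ removes just $X$ from it.

**Forgetting.** An *instance* is a pair $\langle P,V\rangle$ with $V$ a finite set of atoms. A *context* is a program that does not mention $V$. We say that $\langle P,V\rangle$ *returns $Y$ under* a context $R$ if $Y=Y'\setminus V$ for an answer set $Y'$ of $P\cup R$.

Let $Y\cap V=\emptyset$. A set $A\subseteq V$ is *relevant at $Y$* if $Y\cup A\models P$ and no $A'\subset A$ has $Y\cup A'\in P[Y\cup A]$. Put
$$S^{Y,A}=\{X\setminus V\mid X\in P[Y\cup A]\},\qquad \mathcal R^Y=\{S^{Y,A}\mid A\text{ relevant at }Y\}.$$
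We call the members of $\mathcal R^Y$ the *branches* of $\langle P,V\rangle$ at $Y$. Atoms of $Y$ outside $\mathcal A(P)$ vary freely in every branch, so it suffices to describe branches for $Y\subseteq\mathcal A(P)\setminus V$. The next fact is standard (cf. Eiter et al. 2005; Gonçalves et al. 2016).

**Lemma 1.** *For a context $R$, the set $Y\cup A$ is an answer set of $P\cup R$ iff $A$ is relevant at $Y$ and $S^{Y,A}\cap R[Y]=\{Y\}$.*

*Proof.* Both sides imply $Y\cup A\models P\cup R$. Given this, we need that no $X\subset Y\cup A$ has $X\in P[Y\cup A]$ and $X\setminus V\in R[Y]$. Relevance excludes exactly such sets with $X\setminus V=Y$, and the equation excludes exactly the others. ∎

A *forgetting operator* $\mathsf f$ maps each instance to a program over $\mathcal A(P)\setminus V$. It satisfies *strong invariance* **(SI)** if $\mathsf f(P,V)\cup R\equiv\mathsf f(P\cup R,V)$ for all contexts $R$. The three classes are defined by requiring that $\mathsf f(P,V)[Y]$ be

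- $\bigcap\mathcal R^Y$, for $\mathsf F_{\mathsf{SP}}$;
- $\bigcup\mathcal R^Y$, for $\mathsf F_{\mathsf R}$;
- the least branch if there is one, and $\bigcup\mathcal R^Y$ otherwise, for $\mathsf F_{\mathsf M}$.

Here $\bigcap\emptyset=\emptyset$. We fix an operator $\mathsf f_{\mathsf{SP}}\in\mathsf F_{\mathsf{SP}}$.

## 3 On the Quality of Approximations

We allow results to use *auxiliary atoms*, drawn from a reserved supply that occurs in neither instances nor contexts.

**Definition 1.** An *approximation* of $\langle P,V\rangle$ is a pair $\langle Q,H\rangle$, where $H$ is a finite set of auxiliary atoms and $Q$ is a program over $(\mathcal A(P)\setminus V)\cup H$. Its branches and returned sets are defined as for instances. If $H=\emptyset$, we just write $Q$.

An *error* is a pair $(R,Y)$ such that exactly one of $\langle P,V\rangle$ and $\langle Q,H\rangle$ returns $Y$ under $R$. The approximation is

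- *sound* if, under every context, it returns only sets that $\langle P,V\rangle$ returns;
- *complete* if, under every context, it returns all of them;
- *undominated* if no approximation $\langle Q',H\rangle$ has a strictly smaller set of errors, with respect to inclusion.

Thus **(SP)** asks for a result with $H=\emptyset$ and no errors. By Lemma 1, results of $\mathsf F_{\mathsf{SP}}$ are complete, and those of $\mathsf F_{\mathsf R}$ and $\mathsf F_{\mathsf M}$ are sound. They are not the only candidates.

**Example 1.** Consider the following program from Gonçalves et al. (2017), with $V=\{p\}$:
$$a\leftarrow p\qquad b\leftarrow\mathit{not}\,p\qquad p\leftarrow\mathit{not}\,\mathit{not}\,p.$$
The branches at $ab$ are $\{a,ab\}$ and $\{b,ab\}$. Their intersection makes $ab$ a spurious answer set. Their union loses $ab$ under the context $\{a\leftarrow\}$. Keeping only the second branch is sound and repairs this loss without adding errors, so it dominates both $\mathsf F_{\mathsf R}$ and $\mathsf F_{\mathsf M}$.

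Our lower bounds use only two properties of a result.

**Definition 2.** An approximation of $\langle P,V\rangle$ is *adequate* if

- **(A1)** whenever it returns $Y$ under $R$, so does $\mathsf f_{\mathsf{SP}}(P,V)$; and
- **(A2)** it has no error $(R,Y)$ with $|\mathcal R^Y|\le1$.

An operator is adequate (sound) if all its results are. An instance is *unambiguous* if $|\mathcal R^Y|\le1$ for all $Y$. On such instances the three classes agree and make no errors.

**Proposition 1.** *The following are adequate:*

1. *every undominated approximation;*
2. *every operator in $\mathsf F_{\mathsf{SP}}$, $\mathsf F_{\mathsf R}$ or $\mathsf F_{\mathsf M}$;*
3. *every operator that satisfies **(SI)** and makes no errors on unambiguous instances.*

*Proof.* (1) Let $\langle Q,H\rangle$ be any approximation. For $Y\subseteq\mathcal A(P)\setminus V$, put $\mathcal F^Y=\mathcal R^Y$ if $|\mathcal R^Y|\le1$. Otherwise, let $\mathcal F^Y$ consist of the sets $S\cup\bigcap\mathcal R^Y$, where $S$ is a branch of $\langle Q,H\rangle$ at $Y$.

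Since $|\mathcal F^Y|\le2^{|H|}$, we can assign distinct sets $A_F\subseteq H$ to the members $F\in\mathcal F^Y$. Choose $Q'$ with $Q'[Y\cup A_F]=\{X\cup A_F\mid X\in F\}$ and all other families empty. The branches of $\langle Q',H\rangle$ at $Y$ are then the members of $\mathcal F^Y$.

By Lemma 1, $Q'$ makes no errors where $|\mathcal R^Y|\le1$. Elsewhere it returns $Y$ exactly when both $Q$ and $\mathsf f_{\mathsf{SP}}(P,V)$ do. The latter is complete, so every error of $Q'$ is an error of $Q$. Moreover, any violation of (A1) or (A2) by $Q$ is an error that $Q'$ avoids.

(2) For $H=\emptyset$, Lemma 1 shows that adequacy follows from
$$\textstyle\bigcap\mathcal R^Y\subseteq Q[Y]\text{ for all }Y,\text{ with equality if }|\mathcal R^Y|\le1.\tag{$*$}$$
All three classes satisfy $(*)$.

(3) First, any error-free result $Q$ has $Q[Y]=\bigcap\mathcal R^Y$. To see this, apply Lemma 1 to contexts whose family at $Y$ is $\{X,Y\}$, for each $X\subseteq Y$.

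Now fix $Y\subseteq\mathcal A(P)\setminus V$, and consider contexts $R$ over $\mathcal A(P)\setminus V$ whose only non-empty family is at $Y$. The branches of $\langle P\cup R,V\rangle$ are the sets $S\cap R[Y]$ with $S\in\mathcal R^Y$. Given $X\in\bigcap\mathcal R^Y$, take $R[Y]=\{X,Y\}$. The new instance is unambiguous, so
$$\{X,Y\}=\mathsf f(P\cup R,V)[Y]=\mathsf f(P,V)[Y]\cap R[Y].$$
This gives the inclusion in $(*)$. If $|\mathcal R^Y|\le1$, taking $R[Y]=2^Y$ gives equality. ∎

We will use adequacy in the following form.

**Lemma 2.** *Let $\langle Q,H\rangle$ be an adequate approximation of $\langle P,V\rangle$.*

1. *If $S$ is a branch of $\langle Q,H\rangle$ at $Y$, then $\mathcal R^Y\ne\emptyset$ and $\bigcap\mathcal R^Y\subseteq S$. If the approximation is sound, then $S$ includes a member of $\mathcal R^Y$.*
2. *If $\mathcal R^Y=\{S\}$, then $S$ is a branch of $\langle Q,H\rangle$ at $Y$.*

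*Proof.* Take a context with $R[Y]=\{Y\}\cup(2^Y\setminus S)$. A branch $S'$ satisfies $S'\cap R[Y]=\{Y\}$ iff $S'\subseteq S$. In (1), the approximation returns $Y$ under $R$, and the claims follow from (A1) and soundness, respectively. In (2), $\langle P,V\rangle$ returns $Y$. By (A2), the approximation has a branch included in $S$, which equals $S$ by (1). ∎

Sound approximations leave much freedom, as Example 1 shows. Complete ones do not.

**Proposition 2.** *Every complete adequate approximation with $H=\emptyset$ is strongly equivalent to $\mathsf f_{\mathsf{SP}}(P,V)$.*

*Proof.* If $\mathcal R^Y\neq\emptyset$, completeness under the contexts with $R[Y]=\{X,Y\}$ gives $Y\in Q[Y]\subseteq\bigcap\mathcal R^Y$. Lemma 2(1) gives the converse inclusion, and gives $Q[Y]=\emptyset$ when $\mathcal R^Y=\emptyset$. ∎

## 4 Encoding Branches

Let $w,a,x,z,z',u$ be disjoint tuples of Boolean variables. We use the same letters for their values. Given CNFs $N(w,a,z)$, $K(w,a,x,z')$ and $L(w,x,u)$, define
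$$E_w=\{a\mid\neg\exists z\,N\},\qquad B_{w,a}=\{x\mid\exists z'\,K\},\qquad M(w)=\{x\mid\exists u\,L\}.$$
Intuitively, $w$ names a candidate answer set and $E_w$ lists its relevant extensions. The set $B_{w,a}$ lists the counterexamples to minimality for extension $a$, and $M(w)$ lists those that the context admits.

**The programs.** Each variable is an atom. We add atoms $\bar w_i$, $\bar a_i$, $s$ and $t$. For a clause $\gamma$ and an atom $h$, define a rule $\rho_h(\gamma)$ as follows. Its body contains $p$ for each negative literal $\neg p$ of $\gamma$, and $\bar p$ for each positive literal $p$ from $w$ or $a$. Its head consists of the remaining positive literals, or of $h$ if there are none.

Let $D$ consist of the rules
$$w_i\leftarrow\mathit{not}\,\bar w_i\qquad\bar w_i\leftarrow\mathit{not}\,w_i\qquad\bot\leftarrow w_i,\bar w_i\qquad\bot\leftarrow\mathit{not}\,s\qquad x_i\leftarrow s.$$
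The program $P(N,K)$ consists of:

- $D$, and the first three rules above with $a_i$ in place of $w_i$;
- $\bot\leftarrow\mathit{not}\,t$, $\ s\leftarrow t$, $\ z_i\leftarrow t$ and $z'_i\leftarrow s$;
- $\rho_t(\gamma)$ with $s$ added to its body, for each $\gamma\in N$;
- $\rho_s(\gamma)$, for each $\gamma\in K$.

The set $V$ consists of $t$ and all $a_i,\bar a_i,z_i,z'_i$.

A *query* is a context consisting of $D$, the rules $u_i\leftarrow s$, the rules $\rho_s(\gamma)$ for $\gamma\in L$, and constraints $\bot\leftarrow w_i$ or $\bot\leftarrow\bar w_i$ that fix some bits of $w$.

Let $\mathrm{lit}(w)$ contain $w_i$ or $\bar w_i$ according to the $i$-th bit of $w$. Let $Y_w$ be $\mathrm{lit}(w)$ together with $s$ and all atoms $x_i$. Let $X_{w,x}$ be $\mathrm{lit}(w)$ together with the atoms true in $x$. The *trace* of a branch $S$ at $Y_w$ is $\{x\mid X_{w,x}\in S\}$. For a given approximation $\langle Q,H\rangle$, let $\mathcal T_w$ be the set of traces of its branches at $Y_w$. Thus $|\mathcal T_w|\le2^{|H|}$.

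**Lemma 3.**

1. *For $\langle P(N,K),V\rangle$, the sets relevant at $Y_w$ are the sets $A_a$ with $a\in E_w$, where $A_a$ consists of $\mathrm{lit}(a)$, $t$ and all $z_i,z'_i$. The branch of $A_a$ is $\{Y_w\}\cup\{X_{w,x}\mid x\in B_{w,a}\}$.*
2. *For any approximation $\langle Q,H\rangle$ and query $C$, the program $Q\cup C$ is consistent iff $T\cap M(w)=\emptyset$ for some $w$ allowed by $C$ and some $T\in\mathcal T_w$.*

*Proof.* (1) The models of $P(N,K)$ over its atoms are the sets $Y_w\cup A_a$. A subset $X$ satisfying the reduct contains $\mathrm{lit}(w)\cup\mathrm{lit}(a)$. There are three cases.

- If $t\in X$, then $X=Y_w\cup A_a$.
- If $s\in X$ and $t\notin X$, then $X$ contains all $x_i,z'_i$, so $X\setminus V=Y_w$ and the rules for $K$ hold. The remaining rules say that $X$ satisfies $N$.
- If $s\notin X$, then $t\notin X$, the rules for $N$ hold vacuously, and $X\setminus V$ is some $X_{w,x}$. The remaining rules say that $X$ satisfies $K$.

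The second case determines relevance, and the third determines the branch.

(2) Let $U$ be the set of atoms $u_i$. The models of $C$ over its atoms are the sets $Y_w\cup U$ with $w$ allowed. As above, the other members of $C[Y_w\cup U]$ are the sets $X_{w,x}\cup U'$, with $U'\subseteq U$, that satisfy $L$. The atoms of $U$ vary freely in the branches of $\langle Q,H\rangle$, so Lemma 1 gives the claim. ∎

By the usual encoding of circuits, the complement of $E_w$ and the sets $B_{w,a}$ and $M(w)$ may be specified by nondeterministic circuits, with polynomial overhead. All the programs are disjunctive. They are normal if every clause has at most one positive literal outside $w,a$.

This restriction can be met for $N$ whenever a deterministic circuit decides $a\in E_w$. Push its negations to the inputs and take one variable $z_i$ per gate. Write the implications that propagate truth towards the output, and add the negation of the output.

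**Labels.** Call the first $d$ bits of $a$ its *label*. We use two choices of $K$ in which $B_{w,a}$ is a set $B_j$ depending only on the label $j$. Each comes with sets $M_j$ disjoint from $B_j$.

- *Circuit encoding.* Each $x$ codes a circuit $c_x$ with $d$ inputs, with padding allowed and invalid codes read as constant $0$. Put $B_j=\{x\mid c_x(j)=0\}$ and $M_j=\{x\mid c_x(j)=1\}$.
- *Literal encoding.* Here $x\in\{0,1\}^{2d}$. Let $\hat\jmath$ be $j$ followed by its complement. Put $B_j=\{x\mid x\ge\hat\jmath,\ x\ne\mathbf 1\}$ and $M_j=\{x\mid x\ge\mathbf 1-\hat\jmath\}$, comparing bitwise.

The literal encoding uses only normal rules: $K$ has the clauses $\neg a_i\vee x_i$ and $a_i\vee x_{d+i}$ for $i\le d$, and $\bigvee_i\neg x_i$, while $M_j$ is given by unit clauses.

For a trace $T$, define
$$G(T)=\{j\mid T\cap M_j=\emptyset\},\qquad G_w=\bigcup_{T\in\mathcal T_w}G(T).$$
By Lemma 3, a single query tests whether $j\in G_w$. A set of bit strings *shatters* a set $I$ of positions if its restrictions to $I$ realize all $2^{|I|}$ patterns.

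**Lemma 4.** *Let the approximation be adequate.*

1. *If $E_w\neq\emptyset$ and all its members have label $j$, then $j\in G_w$.*
2. *In the literal encoding, if the approximation is sound, then $|G(T)|\le1$ for every trace $T$.*
3. *In the circuit encoding, let $T$ be a trace and $M$ a set of codes of circuits that read only positions in $I$. If $T\cap M=\emptyset$, then all these circuits are satisfiable. The converse holds if $G(T)$ shatters $I$.*

*Proof.* (1) By Lemma 2(2), $B_j\in\mathcal T_w$.

(2) By Lemma 2(1), $T$ includes some $B_i$. For $j\ne i$, the bitwise disjunction of $\hat\imath$ and $\mathbf 1-\hat\jmath$ lies in $B_i\cap M_j$.

(3) The code of an unsatisfiable circuit lies in every $B_j$, and hence in $T$ by Lemma 2(1). Conversely, if $G(T)$ shatters $I$, each satisfiable $c_x$ with $x\in M$ accepts some $j\in G(T)$. Then $x\in M_j$, so $x\notin T$. ∎

## 5 The Price of Approximation

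A *non-uniform threshold reduction* from a language $\Lambda$ provides, for each $n$, polynomially many polynomial-size circuits and a number $\theta$. A string $e\in\{0,1\}^n$ must belong to $\Lambda$ iff at least $\theta$ of the circuits map it to yes-instances. With one circuit and $\theta=1$, this is a *non-uniform many-one reduction*. The class $\Sigma^P_i/\mathrm{poly}$ is closed under both, since one can guess $\theta$ yes-instances and verify them.

We use two known results.

- If $G\subseteq\{0,1\}^d$ shatters no set of $n$ positions, then $|G|\le\sum_{i<n}\binom di\le(d+1)^n$ (Sauer 1972; Shelah 1972).
- If $\Pi^P_i\subseteq\Sigma^P_i/\mathrm{poly}$, then the polynomial hierarchy collapses to $\Sigma^P_{i+2}$ (Yap 1983).

The *query problem* of a sequence of approximations $\langle Q_n,H_n\rangle$ asks, given $1^n$ and a context $R$, whether $Q_n\cup R$ is consistent.

**Theorem 1.** *Let $q$ be a polynomial.*

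1. *There are instances $\langle P_n,V_n\rangle$, with $P_n$ disjunctive and constructible in time polynomial in $n$, such that the following holds. For every sequence of adequate approximations with $|H_n|\le q(n)$, the query problem is $\Pi^P_2$-hard under non-uniform threshold reductions.*
2. *There are such instances with $P_n$ normal for which the query problem of every sequence of sound adequate approximations with $|H_n|\le q(n)$ is coNP-hard under these reductions, even for normal contexts.*

*Proof.* For (1), use a padded encoding of quantified formulas to fix a $\Pi^P_2$-complete language $\Lambda$ with
$$e\in\Lambda\iff\forall b\,\exists v\ \sigma(e,b,v),$$
where $|b|=|v|=|e|=n$ and $\sigma$ is decidable in polynomial time. For (2), take $\Lambda$ coNP-complete and $\sigma$ independent of $v$. Call $b$ a *refutation* of $e$ if no $v$ satisfies $\sigma(e,b,v)$. Lengths at which $\Lambda$ contains all strings or none need no queries, so we disregard them.

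*The instance.* Let $d$ be least with
$$2^{q(n)}(d+1)^n\le2^{d-1}.$$
Then $d=q(n)+O(n\log n)$. Let $w$ list $d$ pairs $(e_1^0,e_1^1),\dots,(e_d^0,e_d^1)$ of $n$-bit strings, and put
$$E_w=\{(j,b_1,\dots,b_d)\mid j\in\{0,1\}^d,\ b_i\text{ is a refutation of }e_i^{j_i}\text{ for all }i\}.$$
Non-membership is an NP condition in (1), and is decidable in polynomial time in (2).

For (1), use the circuit encoding. Make $x$ long enough to code all circuits $j\mapsto\sigma(e,b,j|_I)$ with $|I|=n$, the code being computable in polynomial time from $e,b,I$. For (2), use the literal encoding. This defines $\langle P_n,V_n\rangle$. Fix $n$ and an approximation as in the statement.

*Case 1: for some $w$ and $T\in\mathcal T_w$, the set $G(T)$ shatters a set $I$ of $n$ positions.* By Lemma 4(2), this happens only in (1). Given $e$, form the query that fixes this $w$ and lets $M(w)$ consist of the codes of
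$$j\mapsto\sigma(e,b,j|_I),\qquad b\in\{0,1\}^n.$$
Membership in $M(w)$ is an NP condition, so the query has polynomial size. By Lemmas 3(2) and 4(3), it is a yes-instance iff all these circuits are satisfiable, that is, iff $e\in\Lambda$.

*Case 2: otherwise.* By the Sauer–Shelah bound, every $w$ satisfies
$$|G_w|\le2^{q(n)}(d+1)^n\le2^{d-1}.$$
A *test* $\tau$ consists of a label $j$ and a list $w$ with one of its $2d$ strings left blank. Put $\tau(e)=1$ if $j\in G_w$ once $e$ is written in the blank, and $\tau(e)=0$ otherwise. Each value $\tau(e)$ is the answer to one query.

Let $\nu$ be any distribution on members of $\Lambda$ of length $n$, and $\mu$ any distribution on non-members of that length. For $0\le i\le d$, consider this experiment. Choose $j$ uniformly, and then draw independently

- $e_l^{j_l}$ from $\mu$, for all $l$;
- $e_l^{1-j_l}$ from $\nu$ if $l\le i$, and from $\mu$ if $l>i$.

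Let $p_i$ be the probability that $j\in G_w$. For $i=0$, the list $w$ is independent of $j$, so $p_0\le1/2$. For $i=d$, exactly the strings $e_l^{j_l}$ have refutations, so $p_d=1$ by Lemma 4(1). Hence $p_i-p_{i-1}\ge1/(2d)$ for some $i$.

These two experiments differ only in how $e_i^{1-j_i}$ is drawn. By averaging, we can fix $j$ and all other strings to obtain a test with
$$\mathbb E_{e\sim\nu}\,\tau(e)-\mathbb E_{e'\sim\mu}\,\tau(e')\ge\frac1{2d}.$$

Now consider the finite zero-sum game in which one player chooses $\tau$, the other chooses $e\in\Lambda$ and $e'\notin\Lambda$, and the payoff is $\tau(e)-\tau(e')$. The expected payoff depends only on the two marginals of the second player's strategy. By the minimax theorem, some distribution on tests therefore has expected payoff at least $1/(2d)$ against every pair $(e,e')$.

Draw $\kappa=16nd^2$ tests independently from this distribution. For a fixed pair, Hoeffding's inequality bounds the probability of a non-positive total payoff by $\exp(-\kappa/(8d^2))<4^{-n}$. There are at most $4^n$ pairs, so some choice of tests satisfies
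$$\sum_{l=1}^{\kappa}\tau_l(e)>\sum_{l=1}^{\kappa}\tau_l(e')\qquad\text{for all }e\in\Lambda,\ e'\notin\Lambda\text{ of length }n.$$
Let $\theta$ be the least value of the left-hand side. These tests and this threshold give the reduction. In (2), all its queries are normal. ∎

Say that a program *simulates* $Q$ if it is consistent with exactly the same contexts. It may use any number of auxiliary atoms.

**Corollary 1.** *Unless the polynomial hierarchy collapses to $\Sigma^P_4$, no sequence of approximations as in Theorem 1(1) has its query problem in $\Sigma^P_2/\mathrm{poly}$, and none is simulated by programs of polynomial size. Unless it collapses to $\Sigma^P_3$, no sequence as in Theorem 1(2) is simulated by disjunction-free programs of polynomial size, even on normal contexts.*

*Proof.* Simulating programs can be supplied as advice. This places the query problem in $\Sigma^P_2/\mathrm{poly}$, respectively its restriction to normal contexts in NP/poly. Apply Theorem 1 and Yap's theorem. ∎

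The bound on $|H_n|$ is close to best possible for these instances. They have at most $2^d$ branches at each $Y$, so the construction in Proposition 1(1) can reproduce all branches using $d=q(n)+O(n\log n)$ auxiliary atoms. That approximation has no errors, and $P_n$ simulates it. The hardness is therefore caused by having to approximate.

## 6 Complexity of Forgetting Operators

For an operator $\mathsf f$, the problem $\mathrm{Cons}(\mathsf f)$ asks, given $P$, $V$ and a context $R$, whether $\mathsf f(P,V)\cup R$ is consistent.

**Definition 3.** An operator $\mathsf f$ is *local* if $\mathsf f(P,V)[Y]=\mathsf f(P',V)[Y]$ whenever $P$ and $P'$ have the same atoms, the same relevant sets at $Y$, and the same branch $S^{Y,A}$ for each relevant $A$.

The three classes are local by definition. So is every operator with **(SI)** that gives strongly equivalent results for *relativized equivalent* programs, that is, programs with the same answer sets under all contexts. To see this, add to $P$ and $P'$ a context whose family is $2^Y$ at $Y$ and empty elsewhere. By Lemma 1, the resulting programs are relativized equivalent.

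Locality yields hardness for a full additional level. We need the isolation lemma of Valiant and Vazirani (1986): there is a distribution on systems of at most $n+1$ affine equations over $\mathrm{GF}(2)$ such that every non-empty subset of $\{0,1\}^n$ contains exactly one solution with probability at least $1/(8n)$.

**Theorem 2.** *Let $\mathsf f$ be local and adequate. Under non-uniform many-one reductions,*

1. *$\mathrm{Cons}(\mathsf f)$ is $\Sigma^P_3$-hard, even for disjunctive $P$ and $R$;*
2. *if $\mathsf f$ is sound, then $\mathrm{Cons}(\mathsf f)$ is $\Sigma^P_2$-hard for normal $P$ and $R$.*

*Proof.* Fix a complete language with
$$e\in\Lambda\iff\exists y\,\forall b\,\exists v\ \sigma(e,y,b,v),$$
where all strings have length $n$, and $\sigma$ is independent of $v$ in (2). Put $\mathrm{Ref}(e,y)=\{b\mid\forall v\,\neg\sigma(e,y,b,v)\}$. Then $e\in\Lambda$ iff some $\mathrm{Ref}(e,y)$ is empty.

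*Refutations as symmetries.* Put $h=16n^2$, so that $(1-1/(8n))^h<4^{-n}$. By isolation and a union bound, there are solution sets $Z_1,\dots,Z_h$ of affine systems such that every non-empty $\mathrm{Ref}(e,y)$ meets some $Z_i$ in exactly one point.

Let $g$ be least such that $d=(n+1)hg$ satisfies $2^g>4^n(d+1)^n$. Define
$$\Delta_i(e,y)=\{0^{n+1}\}\cup\{1b\mid b\in\mathrm{Ref}(e,y)\cap Z_i\},\qquad\Delta(e,y)=\prod_{i=1}^h\Delta_i(e,y)^g\subseteq\mathrm{GF}(2)^d.$$
If $\mathrm{Ref}(e,y)$ is empty, then $\Delta(e,y)=\{0\}$. Otherwise, some $\Delta_i(e,y)$ is a group of order two. In that case $\Delta(e,y)$ is invariant under translation by a subgroup $\Gamma(e,y)$ of order $2^g$.

*The instances.* Let $m$ be least with $2^m>2^{2n+2d}(m+1)^n$. Both $d$ and $m$ are polynomially bounded in $n$. Let $w=(r,y)$ with $|r|=m$, and let $a\in\{0,1\}^d$ be its own label. For $e\in\{0,1\}^n$ and $j\in\{0,1\}^d$, let $P_{e,j}$ be the program of Section 4 with
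$$E_{(r,y)}=j+\Delta(e,y).$$
Non-membership is an NP condition in (1), and is decidable in polynomial time in (2). In (1), use the circuit encoding, with $x$ long enough for the circuits in Case 2 below. In (2), use the literal encoding. Pad $z$ so that all $P_{e,j}$ have the same atoms and the same $V$.

Write $G^{e,j}_w$ for the set $G_w$ of $\mathsf f(P_{e,j},V)$. This result has at most one trace at each $w$. By locality and Lemma 3(1), $G^{e,j}_{(r,y)}$ depends on $j$ only through the set $j+\Delta(e,y)$.

*Case 1: for some $r$, none of the sets $G^{e,j}_{(r,y)}$ shatters $n$ positions.* Fix this $r$, and consider $(e,y)$ with $\mathrm{Ref}(e,y)\ne\emptyset$. As $j$ ranges over a coset of $\Gamma(e,y)$, the set $G^{e,j}_{(r,y)}$ is constant and has at most $(d+1)^n$ elements. For uniformly random $j$, therefore,
$$\Pr\big[j\in G^{e,j}_{(r,y)}\big]\le(d+1)^n/2^g<4^{-n}.$$
By a union bound, some $j$ avoids all these events. Fix it. If instead $\mathrm{Ref}(e,y)=\emptyset$, then $j\in G^{e,j}_{(r,y)}$ by Lemma 4(1). Hence
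$$e\in\Lambda\iff j\in G^{e,j}_{(r,y)}\text{ for some }y.$$
Map $e$ to $P_{e,j}$, $V$ and the query that fixes $r$, leaves $y$ free and has $M(w)=M_j$. This is a reduction by Lemma 3(2).

*Case 2: for every $r$ there is a tuple $(e,j,y,I)$ with $|I|=n$ such that $G^{e,j}_{(r,y)}$ shatters $I$.* By Lemma 4(2), this happens only in (1). There are at most $2^{2n+2d}$ tuples. So one tuple $(e^*,j^*,y^*,I)$ serves a set $W$ of more than $(m+1)^n$ strings $r$. By the Sauer–Shelah bound, $W$ shatters a set $J$ of $n$ positions.

Map $e$ to $P_{e^*,j^*}$, $V$ and the following query. It fixes the second part of $w$ to $y^*$ and leaves $r$ free. The set $M(r,y^*)$ consists of the codes of
$$j\mapsto\sigma(e,r|_J,b,j|_I),\qquad b\in\{0,1\}^n.$$
If the trace at some $(r,y^*)$ avoids this set, then all these circuits are satisfiable by Lemma 4(3), so $r|_J$ witnesses $e\in\Lambda$. Conversely, given a witness $y$, choose $r\in W$ with $r|_J=y$. By Lemma 4(3), the trace at $(r,y^*)$ avoids $M(r,y^*)$. ∎

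Soundness matters in the second parts of Theorems 1 and 2. Without disjunction, $\mathsf F_{\mathsf{SP}}$ has a representation of quadratic size.

**Proposition 3.** *Let $P$ be disjunction-free and $n=|\mathcal A(P)\setminus V|$. Let $Q$ be the union of $n+1$ copies of $P$, with $V$ renamed to disjoint sets of auxiliary atoms whose union is $H$. Under every disjunction-free context, $\langle Q,H\rangle$ and $\mathsf f_{\mathsf{SP}}(P,V)$ return the same sets.*

*Proof.* The copies share no auxiliary atoms. So the branches of $\langle Q,H\rangle$ at $Y$ are the intersections of $n+1$ members of $\mathcal R^Y$, with repetitions allowed. By Lemma 1, whatever $\langle Q,H\rangle$ returns is also returned by $\mathsf f_{\mathsf{SP}}(P,V)$.

Conversely, suppose $\bigcap\mathcal R^Y\cap R[Y]=\{Y\}$. All reducts are Horn, so $R[Y]$ and all branches are closed under intersection. Start with any branch $S_1$, and let $X_i$ be the least member of $R[Y]\cap S_1\cap\dots\cap S_i$. If $X_i\ne Y$, choose a branch $S_{i+1}$ that omits $X_i$. Then $X_{i+1}\supset X_i$. The two sets differ on $\mathcal A(P)\setminus V$, because only these atoms affect membership in $S_{i+1}$. Thus $X_i=Y$ for some $i\le n+1$, and $\langle Q,H\rangle$ returns $Y$. ∎

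We can now classify the three classes. This also shows that both bounds of Theorem 2 are attained.

**Theorem 3.** *Under polynomial-time many-one reductions:*

1. *For $\mathsf f\in\mathsf F_{\mathsf R}\cup\mathsf F_{\mathsf M}$, $\mathrm{Cons}(\mathsf f)$ is $\Sigma^P_3$-complete. For disjunction-free $P$ and $R$, it is $\Sigma^P_2$-complete.*
2. *For $\mathsf f\in\mathsf F_{\mathsf{SP}}$, $\mathrm{Cons}(\mathsf f)$ is $\Sigma^P_4$-complete. For disjunction-free $P$ and $R$, it is NP-complete.*

*Hardness holds for disjunctive and for normal programs, respectively.*

*Proof. Membership.* Guess $Y\subseteq\mathcal A(P\cup R)\setminus V$ with $Y\models R$. Write $\mathrm{rel}(A)$ for "$A$ is relevant at $Y$", which is in coNP. Write $\mathrm{mem}(X,A)$ for "$X\in S^{Y,A}$", which is in NP. For disjunction-free $P$, both are decided in polynomial time by computing least models.

Let $X$ range over $R[Y]\setminus\{Y\}$. The set $Y$ is an answer set iff some relevant set exists and the following holds.

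- For $\mathsf F_{\mathsf{SP}}$: $\ \forall X\,\exists A\,(\mathrm{rel}(A)\wedge\neg\mathrm{mem}(X,A))$.
- For $\mathsf F_{\mathsf R}$: $\ \forall X\,\forall A\,(\neg\mathrm{rel}(A)\vee\neg\mathrm{mem}(X,A))$.
- For $\mathsf F_{\mathsf M}$: the condition for $\mathsf F_{\mathsf R}$ holds, or some relevant $A$ has the least branch and satisfies $\forall X\,\neg\mathrm{mem}(X,A)$.

A relevant $A$ has the least branch iff
$$\forall A'\,\forall X'\subseteq Y\ \big(\neg\mathrm{rel}(A')\vee\neg\mathrm{mem}(X',A)\vee\mathrm{mem}(X',A')\big).$$
Counting quantifiers gives all upper bounds except the NP bound, which follows from Proposition 3.

*Hardness in (1).* Take $\Lambda$ and $\mathrm{Ref}$ as in Theorem 2. Use the literal encoding with $d=1$ and $w=y$, and put
$$E_y=\{1b\mid b\in\{0,1\}^n\}\cup\{0b\mid b\in\mathrm{Ref}(e,y)\}.$$
The query leaves $y$ free and has $M(y)=M_1$. If $\mathrm{Ref}(e,y)=\emptyset$, the result has trace $B_1$, which avoids $M_1$. Otherwise there are two incomparable branches. Both classes then give the trace $B_0\cup B_1$, which meets $M_1$. So we have a yes-instance iff $e\in\Lambda$.

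*Hardness in (2).* Deciding $\exists w\,\forall x\,\exists a\,\forall z'\,\neg K$ for a CNF $K$ is $\Sigma^P_4$-complete (Stockmeyer 1976). Let $N$ consist of the empty clause, so that $E_w$ contains every $a$. Let the query allow every $w$ and every $x$. The trace of the result at $w$ is $\bigcap_aB_{w,a}$. By Lemma 3, we have a yes-instance iff this set is empty for some $w$, which is what the formula asserts. NP-hardness holds with $V=\emptyset$. ∎

## 7 Concluding Remarks

We have shown that the failure of strong persistence has a computational consequence. Unless the polynomial hierarchy collapses, there are disjunctive programs for which every sequence of results that can be queried in $\Sigma^P_2$, or simulated in polynomial size, makes errors that could be removed without introducing others.

The results also bear on the choice between the three classes. On arbitrary programs, $\mathsf F_{\mathsf R}$ and $\mathsf F_{\mathsf M}$ add one level of the hierarchy, which by Theorem 2 is optimal among local adequate operators. An adequate operator that never loses an answer set belongs to $\mathsf F_{\mathsf{SP}}$ by Proposition 2, and so adds two levels. When the program and its contexts are disjunction-free, $\mathsf F_{\mathsf{SP}}$ adds none, while every sound, local and adequate operator adds at least one.

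Our general lower bounds are worst-case and use non-uniform reductions. We do not know whether locality can be dropped from Theorem 2. Since $\mathsf F_{\mathsf R}$ and $\mathsf F_{\mathsf M}$ can be dominated, it also remains open whether some operator with only undominated results has its consistency problem in $\Sigma^P_3$.

## References

- Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., Pérez, G. and Vidal, C. 2019. Forgetting auxiliary atoms in forks. *Artificial Intelligence* 275.
- Berthold, M., Gonçalves, R., Knorr, M. and Leite, J. 2019. A syntactic operator for forgetting that satisfies strong persistence. *TPLP* 19.
- Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *TPLP* 7.
- Drucker, A. 2015. New limits to classical and quantum instance compression. *SIAM J. Comput.* 44.
- Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell.* 15.
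- Eiter, T., Tompits, H. and Woltran, S. 2005. On solution correspondences in answer-set programming. *IJCAI*.
- Eiter, T. and Wang, K. 2008. Semantic forgetting in answer set programming. *Artificial Intelligence* 172.
- Gonçalves, R., Janhunen, T., Knorr, M., Leite, J. and Woltran, S. 2019. Forgetting in modular answer set programming. *AAAI*.
- Gonçalves, R., Knorr, M. and Leite, J. 2016. You can't always forget what you want: on the limits of forgetting in answer set programming. *ECAI*.
- Gonçalves, R., Knorr, M. and Leite, J. 2023. Forgetting in answer set programming – a survey. *TPLP* 23.
- Gonçalves, R., Knorr, M., Leite, J. and Woltran, S. 2017. When you must forget: beyond strong persistence when forgetting in answer set programming. *TPLP* 17.
- Hemaspaandra, L., Naik, A., Ogihara, M. and Selman, A. 1996. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM J. Comput.* 25.
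- Knorr, M. and Alferes, J. 2014. Preserving strong equivalence while forgetting. *JELIA*.
- Ko, K. 1983. On self-reducibility and weak P-selectivity. *J. Comput. Syst. Sci.* 26.
- Lang, J., Liberatore, P. and Marquis, P. 2003. Propositional independence: formula-variable independence and forgetting. *JAIR* 18.
- Liberatore, P. 2020. Common equivalence and size after forgetting. arXiv:2006.11152.
- Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Trans. Comput. Log.* 2.
- Marek, W. and Truszczyński, M. 1991. Autoepistemic logic. *J. ACM* 38.
- Naik, A., Rogers, J., Royer, J. and Selman, A. 1998. A hierarchy based on output multiplicity. *Theor. Comput. Sci.* 207.
- Saribatur, Z. and Woltran, S. 2024. A unified view on forgetting and strong equivalence notions in answer set programming. *AAAI*.
- Sauer, N. 1972. On the density of families of sets. *J. Combin. Theory A* 13.
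- Shelah, S. 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41.
- Stockmeyer, L. 1976. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3.
- Valiant, L. and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47.
- Yap, C. 1983. Some consequences of non-uniform conditions on uniform classes. *Theor. Comput. Sci.* 26.
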